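# Maximum bias of projection-pursuit principal values for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bali and Boente (2015) showed that, at an elliptical model, the principal values obtained by projection pursuit with a robust scale have a bounded influence function. Relative to the eigenvalue $\lambda_m$ being estimated, the bound is the same for all $m$. We ask whether the robust scree plot is therefore stable as a whole under $\epsilon$-contamination, and we answer this for elliptical models and smooth $M$-scales such as the bisquare.

For models of infinite rank there is a dichotomy. If $\inf_m\lambda_{2m}/\lambda_m>0$, the relative bias is bounded in $m$ for every $\epsilon$ below the breakdown point of the scale. Otherwise it is unbounded for every $\epsilon>0$. When $\lambda_m-\lambda_{m+1}\asymp m^{-\beta-1}$ and $\epsilon$ is small, the maximum relative bias has exact order $\min\{\epsilon m^\beta,\epsilon^{1/(\beta+1)}\}$. For a model of rank $p$, the worst-case $m$-th principal value has exact order $\epsilon^{\lfloor (m-1)/p\rfloor}$ as $\epsilon\to0$. For polynomial spectra, a fixed roughness penalty that is diagonal in the eigenbasis, with polynomially growing weights, gives a uniform bias of order $\epsilon$ if the process is rough enough. Otherwise it destroys uniform robustness.

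*AMS subject classifications:* 62G35, 62H25

*Keywords:* Breakdown point; Elliptical distribution; Functional principal component; Maximum bias; Scree plot; Smoothing

## 1. Introduction

A principal component analysis of functional data returns a sequence of directions and a sequence of sizes, the principal values. The plot of these values, often on a logarithmic scale, is used to select components and to judge the smoothness of the process. Their reciprocals enter functional regression and standardized diagnostics. In these uses what matters is the relative error, for many components at once.

Li and Chen [10] obtained robust principal components by maximizing a robust scale of the projected data, one direction after another. In finite dimension, they showed that the method inherits the breakdown point of the scale. Its influence function is due to Croux and Ruiz-Gazen [5], and its limit distribution to Cui et al. [6].

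Bali et al. [2] carried the method over to Hilbert spaces and proved consistency and qualitative robustness for a fixed number of components. Bali and Boente [1] then computed the influence functions at elliptical models. That of a direction is unbounded. That of the $m$-th principal value, divided by $\lambda_m$, is a bounded function of the standardized $m$-th score, and the function does not depend on $m$.

This suggests that a fraction $\epsilon$ of outliers moves the entire logarithmic scree plot by $O(\epsilon)$. As far as we know, the suggestion has not been examined. We show that it is false for smooth $M$-scales, and that the true behaviour is governed by the decay of the spectrum. Outliers can tilt an early direction by an angle of order $\sqrt\epsilon$. The dispersion that this direction misses stays in its orthogonal complement and reappears in later components. There it is carried by the *good* observations, so the robust scale does not discard it.

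Some related phenomena are known. He and Simpson [8] distinguished the slope of the maximum bias curve from the gross-error sensitivity, and biases of order $\sqrt\epsilon$ occur in regression (Yohai and Zamar [11]).

Closer to our proofs, contaminated projection pursuit is a form of inexact deflation. Jambulapati et al. [9] used interlacing to show that inexact deflation nearly preserves the sum of the leading eigenvalues. This bounds the additive error of each principal value by $O(\epsilon)$, but gives no uniform control of relative errors. Our upper bounds rest on a localized version of that estimate. They are in the spirit of the rate theorems for weak greedy algorithms of Binev et al. [3] and DeVore et al. [7]. The lower bounds need a different argument, because a single contaminating distribution has to force the errors at many steps.

Section 2 fixes the model and the measure of bias. Section 3.1 treats the raw principal values and Section 3.2 the penalized ones. Section 4 describes the spurious components that arise for finite-rank and very smooth processes, and Section 5 concludes. All proofs are in the Appendix.

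## 2. Preliminaries

### 2.1. The elliptical model

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. For a probability measure $P$ on $\mathcal H$, write $P[\alpha]$ for the law of $\langle\alpha,X\rangle$ when $X\sim P$.

The central model is an elliptical distribution $P=\mathcal E(0,\Gamma)$. Put $q(\alpha)=\langle\alpha,\Gamma\alpha\rangle$. We use ellipticity only through Lemma 2.1 of [1]: there is a symmetric law $F_0$ such that, for every $\alpha$, $P[\alpha]$ is the law of $\sqrt{q(\alpha)}\,Z$ with $Z\sim F_0$.

**A1.** The operator $\Gamma\ne0$ is positive semidefinite and of trace class. The law $F_0$ has a density that is bounded away from zero on compact sets.

Gaussian processes and their mixtures with a positive random scale satisfy A1. No moments are required.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, with orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. When the rank is finite, the sequence is continued with elements of $\ker\Gamma$.

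### 2.2. The projection-pursuit functional

We use the $M$-scale about the median,
$$\sigma_R(G)=\inf\Big\{s>0:\ \int\chi\Big(\frac{y-\operatorname{med}(G)}{s}\Big)\,dG(y)\le\delta\Big\},\qquad 0<\delta<1 .$$

**A2.** The function $\chi$ is even, twice continuously differentiable and non-decreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi''(0)>0$. For some $\kappa>0$, $\chi(y)=1$ if and only if $|y|\ge\kappa$.

The bisquare function used in [1,2] satisfies A2. The breakdown point of the scale is $\epsilon^*=\min(\delta,1-\delta)$. Conditions A1 and A2 are assumed throughout, and $\Gamma$ is normalized so that $\sigma_R(F_0)=1$.

Given a law $P'$ on $\mathcal H$, let $\sigma(\alpha)=\sigma_R(P'[\alpha])$. The raw principal directions and values of [2] are
$$\phi_{R,m}(P')\in\operatorname*{argmax}_{\|\alpha\|=1,\ \alpha\in\mathcal B_m}\sigma(\alpha),\qquad \lambda_{R,m}(P')=\sigma^2(\phi_{R,m}(P')),\tag{1}$$
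where $\mathcal B_m$ is the orthogonal complement of the first $m-1$ directions.

At the model, $\lambda_{R,m}(P)=\lambda_m$. For simple leading eigenvalues and under differentiability conditions, Theorem 3.1 of [1] gives
$$\frac{\operatorname{IF}(x;\lambda_{R,m},P)}{\lambda_m}=\frac{2\{\chi(\langle x,\phi_m\rangle/\sqrt{\lambda_m})-\delta\}}{\mathbb E\,Z\chi'(Z)}.\tag{2}$$
For every $m$, the supremum of (2) over $x$ is
$$\gamma=\frac{2(1-\delta)}{\mathbb E\,Z\chi'(Z)} .$$

### 2.3. Contamination

For $0<\epsilon<\epsilon^*$, let $\mathcal N_\epsilon$ be the set of laws $(1-\epsilon)P+\epsilon Q$ with $Q$ arbitrary. These sets increase with $\epsilon$. The following standard estimate controls the effect of contamination on each fixed projection.

**Lemma 2.1.** *There are constants $0<b_-\le1\le b_+<\infty$, depending only on $\epsilon$, $F_0$ and the scale, such that*
$$b_-\,q(\alpha)\le\sigma^2(\alpha)\le b_+\,q(\alpha)\qquad\text{for all }\alpha\in\mathcal H,\ P'\in\mathcal N_\epsilon .\tag{3}$$
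*As $\epsilon\to0$, we have $b_+=1+\gamma\epsilon+O(\epsilon^2)$ and*
$$\eta:=1-\frac{b_-}{b_+}=\frac{\gamma\epsilon}{1-\delta}+O(\epsilon^2).$$
*Moreover, $\sigma$ is weakly sequentially continuous, so the maxima in (1) are attained.*

Define the worst-case principal value and, when $\lambda_m>0$, the maximum relative bias by
$$M_m(\epsilon)=\sup_{P'\in\mathcal N_\epsilon}\lambda_{R,m}(P'),\qquad B_m(\epsilon)=\frac{M_m(\epsilon)}{\lambda_m}-1 .$$
All our upper and lower bounds hold however ties in (1) are broken. We study only the upward bias, since (3) and the Courant–Fischer formula give $\lambda_{R,m}(P')\ge b_-\lambda_m$ for every $m$.

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants. Unless otherwise stated, constants may depend on the model, the scale and the penalty, but not on $m$ or $\epsilon$.

## 3. Maximum bias

### 3.1. Raw principal values

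The first theorem says that the logarithmic scree plot, with the supremum distance, either tolerates every fraction of outliers below $\epsilon^*$ or tolerates none.

**Theorem 3.1.** *Assume that $\Gamma$ has infinite rank.*

*(a) If $\inf_m\lambda_{2m}/\lambda_m>0$, then $\sup_mB_m(\epsilon)<\infty$ for every $\epsilon\in(0,\epsilon^*)$.*

*(b) If $\inf_m\lambda_{2m}/\lambda_m=0$, then $\sup_mB_m(\epsilon)=\infty$ for every $\epsilon\in(0,\epsilon^*)$.*

Part (a) covers $\lambda_m\asymp m^{-\beta}$. Part (b) covers every positive spectrum that decays faster than all powers of $m$.

Even in case (a), the bias need not be of order $\epsilon$. For regular polynomial spectra we can determine its order jointly in $m$ and $\epsilon$.

**Theorem 3.2.** *Assume that $\lambda_j-\lambda_{j+1}\asymp j^{-\beta-1}$ for $j\ge1$, where $\beta>1$. There is $\epsilon_0>0$ such that, uniformly in $m\ge1$ and $0<\epsilon\le\epsilon_0$,*
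$$B_m(\epsilon)\asymp\min\big\{\epsilon\,m^{\beta},\ \epsilon^{1/(\beta+1)}\big\}.$$

For Brownian motion, $B_m(\epsilon)\asymp\min\{\epsilon m^2,\epsilon^{1/3}\}$. Thus every component with $m\ge\epsilon^{-1/3}$ has maximum relative bias of order $\epsilon^{1/3}$.

One might still expect the influence function to give the slope of $B_m$ at zero when $m$ is fixed. It does so only for the first component.

**Theorem 3.3.** *We have $B_1(\epsilon)/\epsilon\to\gamma$ as $\epsilon\to0$. If $m\ge2$ and $\lambda_1>\dots>\lambda_m>\lambda_{m+1}$, then*
$$\gamma+c_1\frac{\lambda_1}{\lambda_m}\le\liminf_{\epsilon\to0}\frac{B_m(\epsilon)}{\epsilon}\le\limsup_{\epsilon\to0}\frac{B_m(\epsilon)}{\epsilon}\le\gamma+\frac{\gamma}{1-\delta}\,\frac{\lambda_1+\dots+\lambda_{m-1}}{\lambda_m},$$
*where $c_1>0$ depends only on $F_0$ and the scale.*

This does not contradict (2), where the outlier is held fixed as $\epsilon\to0$. The outliers responsible for the extra term lie at a distance of order $\epsilon^{-1/2}$. The upper bound in Theorem 3.3 can also be deduced from Lemma 2.1 and Theorem 1 of [9].

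**Remark 3.1.** These effects are caused by extracting the directions one at a time. Consider instead the min–max values
$$\lambda^*_m(P')=\inf_{\dim V=m-1}\ \sup_{\|\alpha\|=1,\ \alpha\perp V}\sigma^2(\alpha).$$
By (3) and the Courant–Fischer formula, $b_-\lambda_m\le\lambda_m^*(P')\le b_+\lambda_m$ for all $m$, all spectra and all $P'\in\mathcal N_\epsilon$. Their relative bias is therefore $O(\epsilon)$ uniformly in $m$. The two definitions coincide for the standard deviation, but for a robust scale their ratio can be unbounded.

### 3.2. Penalized principal values

For fixed $\rho>0$, the penalized directions studied in Section 3.2 of [1] successively maximize $\sigma^2(\alpha)-\rho L(\alpha)$ under the same constraints as in (1). The penalized principal values are the values of $\sigma^2$ at these directions. As in Remark 3.1 of [1], we take the penalty to be diagonal in the eigenbasis.

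**A3.** The $\phi_j$ form a basis of $\mathcal H$, and $L(\alpha)=\sum_j\ell_j\langle\alpha,\phi_j\rangle^2$, where $\ell_1\ge0$ and $\ell_{j+1}-\ell_j\asymp j^{d-1}$ for some $d\ge1$.

For Brownian motion on $[0,1]$, A3 holds with $d=4$ for $L(\alpha)=\int_0^1(\alpha'')^2$ under the boundary conditions $\alpha(0)=\alpha'(1)=0$.

Under A3 the maximizers exist, because the sublevel sets of $L$ in the unit sphere are compact. At $P$, the penalized directions and values are $\pm\phi_m$ and $\lambda_m$. Let $B_{S,m}(\epsilon)$ denote the maximum relative bias of the $m$-th penalized value.

**Theorem 3.4.** *Assume A3, $\lambda_1>\lambda_2$, and $\lambda_j\asymp j^{-\beta}$ with $\beta>1$. For each fixed $\rho>0$ there is $\epsilon_0>0$ such that, uniformly in $m\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$B_{S,m}(\epsilon)\asymp\epsilon\,(1+m^{\beta-d}).$$

**Remark 3.2.** If $\beta\le d$, the penalty makes the bias of order $\epsilon$ uniformly in $m$. For Brownian motion it improves $\epsilon^{1/3}$ to $\epsilon$. If $\beta>d$, then $\sup_mB_{S,m}(\epsilon)=\infty$ for every $\epsilon\in(0,\epsilon^*)$, although the raw values fall under Theorem 3.1(a). So smoothing can either improve or destroy the uniform robustness of the scree plot.

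## 4. Spurious components for finite-rank and very smooth processes

Section 4 of [1] points out that outliers with components in $\ker\Gamma$ affect the directions even when $\Gamma$ has finite rank. The next result gives the consequence for the principal values.

**Theorem 4.1.** *Assume that $\Gamma$ has rank $p<\infty$. There is $\epsilon_0>0$ such that, for each $m\ge1$,*
$$M_m(\epsilon)\asymp\epsilon^{\lfloor(m-1)/p\rfloor},\qquad0<\epsilon\le\epsilon_0,$$
*with constants depending on $m$. For each such $\epsilon$, a single $P'\in\mathcal N_\epsilon$ satisfies the lower bounds for all $m$, and its principal directions are unique up to sign.*

Under this $P'$, the $p$ genuine values are followed by $p$ values of order $\epsilon$, then by $p$ values of order $\epsilon^2$, and so on. The procedure never terminates, although at least a fraction $1-\epsilon$ of the curves lies exactly in a $p$-dimensional space.

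When the spectrum is infinite and decays quickly, these spurious values change its rate of decay.

**Theorem 4.2.** *Assume that $\log(1/\lambda_j)\asymp j^\beta$ as $j\to\infty$, where $\beta>0$, and fix $\epsilon\in(0,\epsilon^*)$. There are $P'\in\mathcal N_\epsilon$ and constants $c,C>0$, depending on $\epsilon$, such that for all large $m$*
$$\exp\{-C(m\log m)^{\beta/(\beta+1)}\}\le\lambda_{R,m}(P')\le M_m(\epsilon)\le\exp\{-c\,m^{\beta/(\beta+1)}\}.$$

For example, an arbitrarily small fixed contamination can turn the spectrum $e^{-m}$ into $\exp\{-m^{1/2+o(1)}\}$.

The exponent $\beta/(\beta+1)$ also appears in the bound of [3] for greedy reduced bases. In that problem the loss was later removed [7]. Theorem 4.2 shows that here it cannot be removed.

## 5. Conclusions

At elliptical models, the bounded influence function of the projection-pursuit principal values understates their sensitivity beyond the first component. For smooth $M$-scales and infinite rank, uniform robustness of the scree plot is equivalent to the condition $\inf_m\lambda_{2m}/\lambda_m>0$. The min–max values of Remark 3.1 avoid the difficulty, at the price of a harder optimization problem.

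Our results concern the functionals and do not include sampling error. We have not determined sharp constants, closed the logarithmic gap in Theorem 4.2, or treated penalties that are not diagonal in the eigenbasis.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\psi_j$ for the $j$-th direction at the contaminated law, and $\pi_j$ for the orthogonal projection onto $\mathcal B_j=\{\psi_1,\dots,\psi_{j-1}\}^\perp$. The law giving mass $1/2$ to each of $\pm x$ is denoted by $\Delta_x$. Fix $\kappa'>0$ with $\chi(\kappa')=1/2$.

### A.1. Proof of Lemma 2.1

Let $f(v)=\mathbb E\chi(\sqrt vZ)$. Since $y\chi'(y)$ and $y^2\chi''(y)$ are bounded, $f$ is twice continuously differentiable on $(0,\infty)$. By A1 and A2, $f'>0$ and $f$ increases from $0$ to $1$. Also $f(1)=\delta$ and $f'(1)=(1-\delta)/\gamma$.

For $\omega\in[0,1]$, define $b(\omega)$ by $(1-\epsilon)f(1/b(\omega))+\epsilon\omega=\delta$. Then $b$ is strictly increasing, $b(\delta)=1$, and, uniformly in $\omega$,
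$$b(\omega)=1+\epsilon\,\frac{\omega-\delta}{f'(1)}+O(\epsilon^2).\tag{A.1}$$

If $q(\alpha)=0$, then $P'[\alpha]$ has mass at least $1-\epsilon>1/2$ at zero. Its median is zero, and $\epsilon<\delta$ gives $\sigma(\alpha)=0$.

If $q(\alpha)>0$, then $\sigma^2(\alpha)/q(\alpha)=\sigma_R^2((1-\epsilon)F_0+\epsilon G)$ for some $G$. Let $b_-$ and $b_+$ be the infimum and supremum of this quantity over $G$. The median $\mu$ of the mixture satisfies $|\mu|\le F_0^{-1}(1/(2-2\epsilon))=O(\epsilon)$. Its scale $s$ is the unique root of
$$(1-\epsilon)\,\mathbb E\chi\Big(\frac{Z-\mu}s\Big)+\epsilon\omega=\delta,\qquad\omega=\int\chi\Big(\frac{y-\mu}s\Big)dG(y)\in[0,1].$$
The expectation therefore lies in $[(\delta-\epsilon)/(1-\epsilon),\,\delta/(1-\epsilon)]\subset(0,1)$. As $\mu$ is bounded and $F_0$ is continuous, $s$ stays in a compact subset of $(0,\infty)$. This proves (3).

By symmetry and Taylor's formula, $\mathbb E\chi((Z-\mu)/s)=f(s^{-2})+O(\epsilon^2)$. Hence $s^2=b(\omega)+O(\epsilon^2)$, uniformly in $G$. The values $b(0)$ and $b(1)$ are attained by a point mass at zero and by a distant symmetric pair, respectively. The expansions now follow from (A.1).

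Finally, let $\alpha_k\to\alpha$ weakly. Then $q(\alpha_k)\to q(\alpha)$, and $\langle\alpha_k,x\rangle\to\langle\alpha,x\rangle$ for all $x$. If $q(\alpha)=0$, (3) gives $\sigma(\alpha_k)\to0$. Otherwise, $P'[\alpha]$ has a strictly increasing distribution function, so the medians converge. Its scale equation is strictly monotone in $s$, so the scales converge too, by dominated convergence. Weak compactness of the unit ball and homogeneity of $\sigma$ give the maximizers. $\square$

We record two consequences. If $Q$ is symmetric, all medians vanish. For $q(\alpha)>0$ we then have
$$\sigma^2(\alpha)=b(\omega)\,q(\alpha),\qquad\omega=\int\chi\big(\langle\alpha,x\rangle/\sigma(\alpha)\big)\,dQ(x).\tag{A.2}$$

In particular, let $Q$ be the law of $2X$, where $X\sim P$. Then $\omega$ does not depend on $\alpha$, and $\omega=f(4/b(\omega))\ge f(2)>\delta$ for small $\epsilon$. All principal values, raw or penalized, are multiplied by $b(\omega)$. By (A.1), for small $\epsilon$ and whenever $\lambda_m>0$,
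$$B_m(\epsilon)\ge c\epsilon,\qquad B_{S,m}(\epsilon)\ge c\epsilon.\tag{A.3}$$

### A.2. Proofs of Theorems 3.1 and 3.2

For the raw directions, put $\Gamma_j=\pi_j\Gamma\pi_j$ and let $a_j=\|\Gamma_j\|$ be its operator norm. The sequence $(a_j)$ is non-increasing and $a_j\ge\lambda_j$. By (3),
$$b_-a_j\le\lambda_{R,j}(P')\le b_+q(\psi_j)\le b_+a_j.\tag{A.4}$$
In particular, $a_j-q(\psi_j)\le\eta a_j$. The next two lemmas bound $a_m$ from above and from below.

**Lemma A.2.1.** *Let $P'\in\mathcal N_\epsilon$, let $n,s,i\ge1$ be integers, and put $m=n+s+i-2$. Then*
$$a_m\le\lambda_i+\frac\eta s\sum_{j=n}^{m-1}a_j.\tag{A.5}$$

**Proof.** For $t>0$, let $N_j(t)$ be the number of eigenvalues of $\Gamma_j$ that exceed $t$. By Cauchy interlacing, $N_j(t)-N_{j+1}(t)\in\{0,1\}$, and this difference vanishes for $t\ge a_j$. Hence
$$z_j(t)=\mathbf 1\{t<a_j\}-\{N_j(t)-N_{j+1}(t)\}\ge0 .$$
Since $\int_0^\infty N_j=\operatorname{tr}\Gamma_j$ and $\operatorname{tr}\Gamma_j-\operatorname{tr}\Gamma_{j+1}=q(\psi_j)$, we have
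$$\int_0^\infty z_j(t)\,dt=a_j-q(\psi_j)\le\eta a_j.$$

If $\lambda_i<t<a_m$, then $N_n(t)\le N_1(t)\le i-1$ and $N_m(t)\ge1$. Therefore
$$\sum_{j=n}^{m-1}z_j(t)=m-n-N_n(t)+N_m(t)\ge s .$$
Integrating over these $t$ gives (A.5). $\square$

**Lemma A.2.2.** *There are $\epsilon_0,c_0>0$, depending only on $F_0$ and the scale, with the following property. Let $\epsilon\le\epsilon_0$, $s\ge1$ and $m\ge2s$, and suppose that $\lambda_s>0$ and $\lambda_{m-s+1}\le\lambda_s/2$. Then, for some centred Gaussian $Q$,*
$$a_m\ge\min\{\lambda_{m-s},\ \lambda_m+c_0\epsilon\lambda_s\}.$$

**Proof.** *Step 1: reduction to an eigenproblem.* Let $Q=N(0,A)$ and $r(\alpha)=\langle\alpha,A\alpha\rangle$. Put $g(v)=\mathbb E\chi(\sqrt vY)$, with $Y$ standard normal. The function $\chi'(y)/y$ is continuous, bounded, non-negative, and positive at zero. Hence $g'$ is continuous, bounded and positive on $[0,\infty)$.

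For $q(\alpha)>0$ we have $\sigma^2(\alpha)=H(q(\alpha),r(\alpha))$, where $H=H(q,r)$ solves
$$(1-\epsilon)f(q/H)+\epsilon g(r/H)=\delta .$$
By the implicit function theorem, $H$ is continuously differentiable on $\{q>0,\ r\ge0\}$, with $\partial_qH>0$ and
$$t(q,r):=\frac{\partial_rH}{\partial_qH}=\frac{\epsilon\,g'(r/H)}{(1-\epsilon)f'(q/H)} .$$
For small $\epsilon$ we have $q/H\in[1/2,2]$. So there are $c_2,C_2>0$, independent of $\Gamma$ and $A$, such that
$$0<t\le C_2\epsilon\ \text{ always},\qquad t\ge c_2\epsilon\ \text{ if }r\le2q.\tag{A.6}$$

Brickman's theorem [4] states that the image of the unit sphere of $\mathbb R^k$, $k\ge3$, under a pair of real quadratic forms is convex. Applying it to three-dimensional subspaces shows that
$$\{(q(\alpha),r(\alpha)):\ \alpha\in\mathcal B_j,\ \|\alpha\|=1\}$$
is convex. For $j\le s$ we have $q(\psi_j)>0$, by (A.4). The derivative of $H$ along any segment of this set starting at $(q(\psi_j),r(\psi_j))$ is non-positive. Consequently,
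$$\psi_j\text{ maximizes }q+t_jr\text{ on the unit sphere of }\mathcal B_j,\qquad t_j=t(q(\psi_j),r(\psi_j)).\tag{A.7}$$

*Step 2: the contamination.* Take $\epsilon_0$ so small that $C_2\epsilon_0\le1/9$. For $1\le i\le s$, put
$$u_i=\phi_{m-s+i},\qquad\nu_i=\lambda_{m-s+i},\qquad x_i=\sqrt{\lambda_i}\,\phi_i+Ku_i,\qquad K^2=\frac{\lambda_s}{8C_2\epsilon},$$
and let $A=\sum_{i\le s}x_i\otimes x_i$. For $0<t\le C_2\epsilon$ we have $t\le1/9$ and $tK^2\le\lambda_s/8$. Also $\nu_i\le\lambda_s/2$.

On the plane $E_i=\operatorname{span}\{\phi_i,u_i\}$, the form $q+tr$ has matrix
$$\begin{pmatrix}(1+t)\lambda_i&tK\sqrt{\lambda_i}\\ tK\sqrt{\lambda_i}&\nu_i+tK^2\end{pmatrix}.$$
All entries are positive. So the largest eigenvalue $\Lambda_i$ is simple, exceeds $\lambda_i$, and is strictly increasing in $\lambda_i$ and in $\nu_i$. Its unit eigenvector is $v_i=\cos\theta_i\,\phi_i+\sin\theta_i\,u_i$, where $0<\theta_i<\pi/2$ and
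$$\tan\theta_i=\frac{tK\sqrt{\lambda_i}}{\Lambda_i-\nu_i-tK^2}.$$
The denominator is at least $3\lambda_i/8$. Bounding $\Lambda_i$ by the trace shows that it is at most $2\lambda_i$. Thus
$$tK/2\le\sqrt{\lambda_i}\tan\theta_i\le3tK,\qquad\tan^2\theta_i\le1/8.$$

Let $w_i=-\sin\theta_i\,\phi_i+\cos\theta_i\,u_i$. Then $q(w_i)=\nu_i+(\lambda_i-\nu_i)\sin^2\theta_i$ and $r(w_i)=(K\cos\theta_i-\sqrt{\lambda_i}\sin\theta_i)^2$. The preceding bounds give
$$\nu_i+\frac{t^2K^2}{16}\le q(w_i)\le\frac{5\lambda_s}8,\qquad r(w_i)\le K^2,\tag{A.8}$$
$$r(v_i)=\cos^2\theta_i\,(\sqrt{\lambda_i}+K\tan\theta_i)^2\le(11/8)^2\lambda_i\cos^2\theta_i\le2q(v_i).\tag{A.9}$$

*Step 3: the first $s$ directions.* We show by induction that $\psi_j=\pm v_j$, computed with $t=t_j$, for $j\le s$. Suppose that this holds for the earlier indices. Then $\mathcal B_j$ is the orthogonal sum of the lines $\mathbb Rw_i$ for $i<j$, the planes $E_i$ for $j\le i\le s$, and the space $(E_1\oplus\dots\oplus E_s)^\perp$.

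The form $q+t_jr$ is block diagonal for this decomposition. On the unit vectors of each block:

- for the lines it is at most $3\lambda_s/4$, by (A.8);
- for the last space it is at most $\lambda_{s+1}$;
- for $E_i$ its maximum is $\Lambda_i\le\Lambda_j$, with equality only if $(\lambda_i,\nu_i)=(\lambda_j,\nu_j)$.

Since $\Lambda_j>\lambda_j$, (A.7) shows that $\psi_j$ is a unit linear combination of the vectors $v_i$, $i\ge j$, with $(\lambda_i,\nu_i)=(\lambda_j,\nu_j)$. Applying the same orthogonal matrix to the corresponding $\phi_i$ and $u_i$ changes neither $\Gamma$, nor $A$, nor the earlier planes. We may therefore assume that $\psi_j=\pm v_j$, which completes the induction.

*Step 4: conclusion.* By (A.9) and (A.6), $t_j\ge c_2\epsilon$ for $j\le s$. So (A.8) gives
$$q(w_j)\ge\lambda_m+c_0\epsilon\lambda_s,\qquad c_0=c_2^2/(128C_2).$$
The $m-s$ orthonormal vectors $w_1,\dots,w_s,\phi_{s+1},\dots,\phi_{m-s}$ lie in $\mathcal B_{s+1}$ and diagonalize $q$ on their span. This span contains a unit vector orthogonal to the $m-s-1$ directions $\psi_{s+1},\dots,\psi_{m-1}$. That vector lies in $\mathcal B_m$ and gives the asserted bound. $\square$

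**Proof of Theorem 3.1.** (a) Choose an integer $J\ge1$ with $\vartheta=\eta(1+1/J)<1$. Taking $s=Ji$ in (A.5) and using monotonicity gives $a_{n+(J+1)i}\le\lambda_i+\vartheta a_n$. Iterating, we obtain for every spectrum and all $n,i,k\ge1$
$$a_{n+k(J+1)i}\le\frac{\lambda_i}{1-\vartheta}+\vartheta^ka_n.\tag{A.10}$$

Suppose that $\lambda_j\le D\lambda_{2j}$ for all $j$. Fix $k$ with $D\vartheta^k\le1/2$, put $N=k(J+1)$, and fix an integer $l$ with $2^l\ge4N$. For $m\ge2N$, take $i=\lfloor m/(2N)\rfloor$ and $n=m-Ni$. Then $m/2\le n<m$ and $2^li\ge m$, so $\lambda_n\le D\lambda_m$ and $\lambda_i\le D^l\lambda_m$. By (A.10),
$$\frac{a_m}{\lambda_m}\le\frac{D^l}{1-\vartheta}+\frac12\,\frac{a_n}{\lambda_n}.$$
Induction gives $a_m/\lambda_m\le\max\{\lambda_1/\lambda_{2N},\,2D^l/(1-\vartheta)\}$ for all $m$ and all $P'\in\mathcal N_\epsilon$. Now apply (A.4).

(b) Since the neighbourhoods are nested, we may assume that $\epsilon\le\epsilon_0$. Take $s$ with $\lambda_{2s}\le\lambda_s/2$. Let $n\ge s$ be the largest index with $\lambda_n>\lambda_s/2$, and put $m=n+s$. Lemma A.2.2 applies, and $\lambda_m\le\lambda_{2s}$. Hence
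$$1+B_m(\epsilon)\ge b_-\min\{1/2,\,c_0\epsilon\}\,\frac{\lambda_s}{\lambda_{2s}} .$$
The right-hand side is unbounded as $s$ varies. $\square$

**Proof of Theorem 3.2.** Summing the gaps gives $\lambda_j\asymp j^{-\beta}$. By the preceding proof, applied at $\epsilon_0$, we have $a_j\le Cj^{-\beta}$ uniformly over $\mathcal N_{\epsilon_0}$.

Put $\xi=\epsilon^{1/(\beta+1)}$ and $R=\min\{\epsilon m^\beta,\xi\}$. Then $R=\epsilon m^\beta$ if $m\xi\le1$, and $R=\xi$ otherwise. In both cases $R\ge\epsilon$.

*Upper bound.* Taking $n=s=1$ in (A.5) gives $a_m\le\lambda_m+C\epsilon$. If $m\xi>1$, take instead $n=s=\lceil m\xi\rceil$ and $i=m-2s+2$. For small $\epsilon_0$ we have $s\le2m\xi\le m/4$, and so
$$a_m-\lambda_m\le Csm^{-\beta-1}+C\epsilon s^{-\beta}\le C\xi m^{-\beta}.$$
In both cases $a_m\le(1+CR)\lambda_m$. Then (A.4) gives $B_m(\epsilon)\le CR$.

*Lower bound.* Let $s=\lceil m\xi\rceil$, so that $s/m\le\xi+1/m$. For a small enough $\epsilon_0$ and a large enough fixed $m_0$, the hypotheses of Lemma A.2.2 hold whenever $m\ge m_0$. For the contamination in that lemma,
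$$\frac{a_m}{\lambda_m}-1\ge c\min\Big\{\frac sm,\ \epsilon\Big(\frac ms\Big)^\beta\Big\}\ge cR .$$
The last step uses $s=1$ when $m\xi\le1$, and $\xi\le s/m\le2\xi$ otherwise.

By (A.4), $B_m(\epsilon)\ge cR-C\epsilon$. Since $\epsilon\le CB_m(\epsilon)$ by (A.3), it follows that $B_m(\epsilon)\ge cR$. For $m<m_0$, (A.3) alone suffices. $\square$

### A.3. Proofs of Theorems 3.3 and 3.4

The next two lemmas cover both the penalized directions under A3 and the raw directions. In the raw case, set $\rho L=0$ and $\rho\ell_j=0$. Put
$$\tau_j=\rho\ell_j-b_-\lambda_j,\qquad e=(b_+-b_-)\operatorname{tr}\Gamma=O(\epsilon).$$
The sequence $(\tau_j)$ is non-decreasing.

**Lemma A.3.1.** *For every $P'\in\mathcal N_\epsilon$ and $m\ge2$,*
$$\sum_{i<m}(\tau_m-\tau_i)\,\|\pi_m\phi_i\|^2\le e.\tag{A.11}$$
*If $\tau_{m-1}<\tau_m<\tau_{m+1}$, then*
$$\langle\psi_m,\phi_m\rangle^2\ge1-\frac e{\tau_m-\tau_{m-1}}-\frac e{\tau_{m+1}-\tau_m}.\tag{A.12}$$

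**Proof.** Let $T=\rho L-b_-q$. There is a unit vector in $\mathcal B_j\cap\operatorname{span}\{\phi_1,\dots,\phi_j\}$, and by (3) the criterion $\sigma^2-\rho L$ is at least $-\tau_j$ there. Hence $b_+q(\psi_j)-\rho L(\psi_j)\ge-\tau_j$, that is,
$$T(\psi_j)\le\tau_j+(b_+-b_-)q(\psi_j).$$
Summing gives $\sum_{j<m}T(\psi_j)\le\sum_{j<m}\tau_j+e$.

On the other hand, every unit vector $\alpha$ satisfies
$$T(\alpha)\ge\tau_m-\sum_{i<m}(\tau_m-\tau_i)\langle\alpha,\phi_i\rangle^2.$$
Sum this over $\alpha=\psi_1,\dots,\psi_{m-1}$ and use $\sum_{j<m}\langle\psi_j,\phi_i\rangle^2=1-\|\pi_m\phi_i\|^2$. Comparing the two sums proves (A.11).

Since $I-\pi_m$ has rank $m-1$, we have $\sum_{i\le m}\|\pi_m\phi_i\|^2\ge1$. So (A.11) gives $\|\pi_m\phi_m\|^2\ge1-e/(\tau_m-\tau_{m-1})$. Applied to $m+1$, it gives $\|\pi_{m+1}\phi_m\|^2\le e/(\tau_{m+1}-\tau_m)$. The difference of these two squared norms is $\langle\psi_m,\phi_m\rangle^2$. $\square$

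**Lemma A.3.2.** *Assume that $\lambda_1>\lambda_2$. For $m\ge2$, put $G_m=\lambda_1-\lambda_m+\rho(\ell_m-\ell_1)$. For all $\epsilon$ below a threshold independent of $m$, there is $K\ge c\epsilon^{-1/2}$ such that, when $Q=\Delta_{K\phi_m}$,*
$$\psi_1=\pm\big(\sqrt{1-h^2}\,\phi_1+h\phi_m\big),\qquad h^2\ge c_1\epsilon\lambda_1/G_m .$$
*Here $c_1>0$ depends only on $F_0$ and the scale.*

**Proof.** Consider the unit vectors with a given value of $\langle\alpha,\phi_m\rangle$. Among them, $\sigma$ is a strictly increasing function of $q$. The form $q$ is largest exactly at those in $\operatorname{span}\{\phi_1,\phi_m\}$, and these also minimize $\rho L$. So $\psi_1$ has the stated form. For such vectors, $q=\lambda_1-h^2(\lambda_1-\lambda_m)$, and the criterion equals $U(h)=\sigma^2-\rho h^2(\ell_m-\ell_1)$ up to an additive constant.

Put
$$h_0^2=\frac{\lambda_1\{b(1)-b(1/2)\}}{2b(1)G_m},\qquad K=\frac{\kappa\sqrt{b(1)\lambda_1}}{h_0}.$$
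Since $G_m\ge\lambda_1-\lambda_2$, (A.1) shows that $h_0<1$ and $K\ge c\epsilon^{-1/2}$ for small $\epsilon$.

By (A.2), $\sigma^2\le b(1)\lambda_1$ on the unit sphere. So at $h=h_0$ we have $Kh_0\ge\kappa\sigma$, and $\omega=1$. As $b(1)\ge1$,
$$U(h_0)\ge b(1)(\lambda_1-h_0^2G_m)>b(1/2)\lambda_1 .$$
At a maximizer, therefore, $\sigma^2>b(1/2)\lambda_1\ge b(1/2)q$. By (A.2), $\chi(Kh/\sigma)>1/2$, so $K|h|\ge\kappa'\sigma$. Hence
$$h^2\ge\Big(\frac{\kappa'}\kappa\Big)^2\frac{b(1/2)}{b(1)}\,h_0^2 ,$$
and (A.1) completes the proof. $\square$

**Proof of Theorem 3.3.** Taking $Q=\Delta_{K\phi_1}$ with $K$ large shows that $b(1)\le1+B_1(\epsilon)\le b_+$. This proves the first assertion.

For $m\ge2$, (A.5) with $n=s=1$ gives $a_m\le\lambda_m+\eta\sum_{j<m}a_j$. The same bound shows that $a_j\le\lambda_j+O(\epsilon)$ for $j<m$. The upper bound now follows from (A.4) and Lemma 2.1.

For the lower bound, use Lemma A.3.2 with $\rho=0$, and let $w=-h\phi_1+\sqrt{1-h^2}\,\phi_m$. Then
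$$q(w)=\lambda_m+h^2(\lambda_1-\lambda_m)\ge\lambda_m+c_1\epsilon\lambda_1 .$$
The $m-1$ orthonormal vectors $\phi_2,\dots,\phi_{m-1},w$ lie in $\mathcal B_2$ and diagonalize $q$ on their span. This span contains a unit vector $\alpha\in\mathcal B_m$. Since $\lambda_{m-1}>\lambda_m$, we have $q(\alpha)\ge\lambda_m+c_1\epsilon\lambda_1$ for small $\epsilon$.

By (A.11), $\sum_{i<m}\langle\alpha,\phi_i\rangle^2=O(\epsilon)$, so $|\langle\alpha,\phi_m\rangle|\to1$. Since $K\to\infty$ and $\sigma(\alpha)$ is bounded, (A.2) holds at $\alpha$ with $\omega=1$ for small $\epsilon$. Therefore
$$\lambda_{R,m}(P')\ge b(1)(\lambda_m+c_1\epsilon\lambda_1).$$
As $b(1)=1+\gamma\epsilon+O(\epsilon^2)$, the lower bound follows. $\square$

**Proof of Theorem 3.4.** The case $m=1$ follows from (3) and (A.3), so let $m\ge2$. By A3, consecutive gaps of $(\tau_j)$ are bounded below by a positive constant. Also $\tau_m-\tau_i\ge cm^d$ for $i\le m/2$, and $G_m\asymp m^d$.

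For the upper bound, (A.11) gives
$$q(\psi_m)\le\lambda_m+\sum_{i<m}(\lambda_i-\lambda_m)\|\pi_m\phi_i\|^2\le\lambda_m+e\max_{i<m}\frac{\lambda_i-\lambda_m}{\tau_m-\tau_i}.$$
The ratio is at most $Cm^{-d}$ for $i\le m/2$, and at most $C\lambda_m$ for $i>m/2$. By (3), $B_{S,m}(\epsilon)\le C\epsilon(1+m^{\beta-d})$.

For the lower bound, take $Q$ from Lemma A.3.2. Since $\psi_m\perp\psi_1$, we have $\langle\psi_m,\phi_1\rangle^2\ge h^2\langle\psi_m,\phi_m\rangle^2$. By (A.12),
$$q(\psi_m)\ge(\lambda_m+\lambda_1h^2)\langle\psi_m,\phi_m\rangle^2\ge(1-C\epsilon)(\lambda_m+c\epsilon m^{-d}).$$
By (3), $B_{S,m}(\epsilon)\ge c\epsilon m^{\beta-d}-C\epsilon$. Combining this with (A.3) finishes the proof. $\square$

### A.4. Proofs of Theorems 4.1 and 4.2

We construct one contamination that tilts every direction towards a new dimension. All its mass starts "at infinity" and is brought in piece by piece, without disturbing the directions already chosen.

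**Lemma A.4.1.** *Let $(k_n)$ be a sequence of positive integers. For all small $\epsilon$ there is a symmetric $Q$ for which the raw directions $\psi_n$ are unique up to sign and have the following property. For each $n$, some unit vector $u_n\in\mathcal B_n$, orthogonal to $\phi_1,\dots,\phi_{k_n}$, satisfies*
$$\langle\psi_n,u_n\rangle^2\ge c\epsilon/n^2.\tag{A.13}$$

**Proof.** The contamination will be
$$Q=\sum_{n\ge1}p_n(\Delta_{x_n}+\Delta_{y_n}),\qquad p_n=\frac1{2n(n+1)}.$$

Suppose that finitely many of the points have been placed, and write $p(z)$ for the weight of a placed point $z$. If $q(\alpha)>0$, let $S(\alpha)$ be the root $s$ of
$$\Phi_\alpha(s):=(1-\epsilon)f\Big(\frac{q(\alpha)}{s^2}\Big)+\epsilon\Big[1-\sum_{z\text{ placed}}p(z)\Big\{1-\chi\Big(\frac{\langle\alpha,z\rangle}s\Big)\Big\}\Big]=\delta .$$
Otherwise set $S(\alpha)=0$. The root exists because $\epsilon<\epsilon^*$, and it is unique because $\Phi_\alpha$ is strictly decreasing. We use three facts.

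- The function $S$ is positively homogeneous and satisfies $b(0)q\le S^2\le b(1)q$. As in Lemma 2.1, it is weakly sequentially continuous.
- We have $|s\Phi_\alpha'(s)|\le C_\chi:=\sup_y y\chi'(y)$.
- Placing one more point $z$ cannot increase $S$. It leaves a positive value $S(\alpha)$ unchanged if and only if $|\langle\alpha,z\rangle|\ge\kappa S(\alpha)$.

Let $S_n$ denote this function once $x_1,y_1,\dots,x_n,y_n$ have been placed. Assume that, for each $j<n$, (A.13) holds and $\pm\psi_j$ are the only maximizers of $S_{n-1}$ on the unit sphere of $\mathcal B_j$. Let $\alpha^*$ maximize $S_{n-1}$ on the unit sphere of $\mathcal B_n$, with value $M$.

We first check that $M>0$. Otherwise $q$ vanishes on $\mathcal B_n$, so $\phi_1\in\operatorname{span}\{\psi_1,\dots,\psi_l\}$ for some smallest $l<n$. Then $\psi_l\in\operatorname{span}\{\phi_1,\psi_1,\dots,\psi_{l-1}\}$, which contradicts $\langle\psi_l,u_l\rangle\ne0$.

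*Placing $x_n$.* Put $h^2=\epsilon p_n/(4C_\chi)$, which is at most $1$ for small $\epsilon$. Orthonormal sequences converge weakly to zero. So we can choose a unit vector $u_n\in\mathcal B_n$, orthogonal to $\alpha^*,\phi_1,\dots,\phi_{k_n}$, with
$$S_{n-1}(\alpha^*+hu_n)\ge M/\sqrt{1+h^2}.$$
Define
$$v_n=\kappa\sum_{j<n}S_{n-1}(\psi_j)\psi_j,\qquad x_n=v_n+\frac{2\kappa M}h\,u_n.$$
Let $S'$ be the function obtained after placing $x_n$, and let $\psi_n$ be a maximizer of $S'$ on the unit sphere of $\mathcal B_n$.

The unit vector $\alpha_0=(\alpha^*+hu_n)/\sqrt{1+h^2}$ lies in $\mathcal B_n$ and satisfies $\langle\alpha_0,x_n\rangle\ge\kappa M\ge\kappa S_{n-1}(\alpha_0)$. Hence
$$S'(\psi_n)\ge S'(\alpha_0)=S_{n-1}(\alpha_0)\ge\frac M{1+h^2}\ge\exp(-h^2)\,S_{n-1}(\psi_n).$$
Subtracting the equations that define $S'(\psi_n)$ and $S_{n-1}(\psi_n)$, and using the bound on $s\Phi_\alpha'(s)$, we get
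$$\epsilon p_n\Big\{1-\chi\Big(\frac{\langle\psi_n,x_n\rangle}{S'(\psi_n)}\Big)\Big\}\le C_\chi\log\frac{S_{n-1}(\psi_n)}{S'(\psi_n)}\le C_\chi h^2=\frac{\epsilon p_n}4 .$$
Therefore $|\langle\psi_n,x_n\rangle|\ge\kappa'S'(\psi_n)\ge\kappa'M/2$. Since $\psi_n\perp v_n$, this gives $|\langle\psi_n,u_n\rangle|\ge\kappa'h/(4\kappa)$, which is (A.13).

*Placing $y_n$.* Put $y_n=v_n+\kappa S'(\psi_n)\psi_n$. This leaves the value at $\psi_n$ unchanged. Any maximizer $\alpha\ne\pm\psi_n$ of $S'$ on the unit sphere of $\mathcal B_n$ has $|\langle\alpha,y_n\rangle|<\kappa S'(\alpha)$, so its value strictly decreases. Thus $\pm\psi_n$ are the only maximizers of $S_n$ there.

For $j<n$, we have $\langle\psi_j,x_n\rangle=\langle\psi_j,y_n\rangle=\kappa S_{n-1}(\psi_j)$. So $S_n(\psi_j)=S_{n-1}(\psi_j)$, while $S_n\le S_{n-1}$ everywhere. This completes the induction.

For the final $Q$, we have $\sigma\le S_n$ for every $n$. Moreover $\sigma(\psi_n)=S_n(\psi_n)$, because every later point $z$ has $\langle\psi_n,z\rangle=\kappa S_n(\psi_n)$. Hence the $\psi_n$ are the principal directions, and they are unique up to sign. $\square$

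To use the lemma, let $V$ be a subspace of $\operatorname{span}\{\phi_1,\dots,\phi_k\}$ with orthonormal basis $(f_i)$. Let $W_n$ be the Gram matrix of the vectors $\pi_nf_i$. Then $W_{n+1}=W_n-zz^{\mathsf T}$, where $z_i=\langle\psi_n,\pi_nf_i\rangle$. If $k\le k_n$, then $u_n\perp\pi_nV$. If in addition $\det W_n>0$, we obtain
$$\frac{\det W_{n+1}}{\det W_n}=1-z^{\mathsf T}W_n^{-1}z=\operatorname{dist}^2(\psi_n,\pi_nV)\ge\frac{c\epsilon}{n^2}.\tag{A.14}$$

**Proof of Theorem 4.1.** Taking $s=1$ and $i=p+1$ in (A.5) gives $a_{n+p}\le p\eta\,a_n$. Hence
$$a_m\le\lambda_1(p\eta)^{\lfloor(m-1)/p\rfloor},\tag{A.15}$$
and (A.4) gives the upper bound.

For the lower bound, apply Lemma A.4.1 with $k_n=p$, and take $V=\operatorname{span}\{\phi_1,\dots,\phi_p\}$. By (A.14), $\det W_m\ge c_m\epsilon^{m-1}$ for some $c_m>0$.

The product of the $p$ largest eigenvalues of $\Gamma_m$ equals $\lambda_1\cdots\lambda_p\det W_m$. By interlacing, the $i$-th of them is at most $a_{m+i-1}$. Therefore
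$$a_m\,a_{m+1}\cdots a_{m+p-1}\ge c_m\lambda_1\cdots\lambda_p\,\epsilon^{m-1}.$$
Bound every factor except the first by (A.15), and use the identity
$$\sum_{i=0}^{p-1}\Big\lfloor\frac{m-1+i}p\Big\rfloor=m-1.$$
This gives $a_m\ge c_m'\epsilon^{\lfloor(m-1)/p\rfloor}$, and (A.4) applies. The contamination does not depend on $m$. $\square$

**Proof of Theorem 4.2.** In (A.10), take $n=1$, $i=\lfloor m^{1/(\beta+1)}\rfloor$ and $k=\lfloor(m-1)/((J+1)i)\rfloor$. Both $i^\beta$ and $k$ are of order $m^{\beta/(\beta+1)}$. Monotonicity of $(a_j)$ and (A.4) give the upper bound.

For the lower bound we may assume that $\epsilon$ is small, since the neighbourhoods are nested. Apply Lemma A.4.1 with $k_n=2n$. Given $s<m$, choose an $s$-dimensional subspace $V$ of $\operatorname{span}\{\phi_1,\dots,\phi_{2s}\}$ that is orthogonal to $\psi_1,\dots,\psi_s$. Then $W_{s+1}$ is the identity matrix, and (A.14) gives $\det W_m\ge(c\epsilon/m^2)^m$.

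The operator $\Gamma$ dominates $\lambda_{2s}$ times the orthogonal projection onto $V$. Hence
$$a_m\ge\lambda_{2s}\|W_m\|\ge\lambda_{2s}(\det W_m)^{1/s}\ge\lambda_{2s}\,(c\epsilon/m^2)^{m/s}.$$
Take $s=\lceil(m\log m)^{1/(\beta+1)}\rceil$, which is less than $m$ for large $m$. Then $\log(1/a_m)\le C(m\log m)^{\beta/(\beta+1)}$, and (A.4) completes the proof. $\square$
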